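# Stochastic Natural Gradient Variational Inference for Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic natural gradient variational inference (NGVI) converges at the rate $\mathcal O(1/T)$ when the likelihood is conjugate. Known global rates for general log-concave models need projections or uniform curvature bounds, and the latter cost a high power of the condition number $\kappa$. We prove an $\mathcal O(1/T)$ rate, with high probability, for unprojected full-covariance Gaussian NGVI and every log-concave posterior whose log density is square integrable under Gaussians. For smooth and strongly log-concave posteriors, expected accuracy $\epsilon$ takes $\mathcal O(\kappa d\log(e\kappa d)/\epsilon)$ gradient and Hessian evaluations, after a burn-in that is nearly linear in $\kappa$. The exponent of $\kappa$ is optimal among all algorithms. With exact gradients, the global complexity is polylogarithmic in $\kappa$. These results rest on a new Polyak–Łojasiewicz inequality for the ELBO in the Fisher metric.

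## 1. Introduction

Variational inference (VI) replaces a posterior $p(z\mid y)$ by the member of a tractable family with the largest evidence lower bound (ELBO). Natural gradient VI performs this search in the Fisher geometry of the family (Amari, 1998). It is a standard tool for topic models, Gaussian processes and Bayesian regression (Hoffman et al., 2013; Khan & Lin, 2017).

Wu & Gardner (2024) proved that stochastic NGVI has an $\mathcal O(1/T)$ rate for conjugate likelihoods. They also showed that logistic and Poisson regression make the objective non-convex in the expectation parameter. They left open whether the rate survives there, and suggested a Polyak–Łojasiewicz (PL) inequality as a possible route.

The strongest answer we know for full covariances is due to Lai & Chen (2026). For smooth and strongly log-concave posteriors, their global bound is $\mathcal O((\kappa^3+\kappa^4d/\epsilon)\log(\Delta_0/\epsilon))$ sampled gradients and Hessians, where $\Delta_0$ is the initial gap. With exact expectations it is $\mathcal O(\kappa^2\log(\Delta_0/\epsilon))$ iterations. Poisson regression has $\kappa=\infty$ and is not covered.

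This paper removes the curvature assumptions. Their role is taken by a number $L$, the *logarithm* of the standard deviation of the log posterior. When $\kappa$ is finite, $L$ is logarithmic in $\kappa$. We obtain three results.

1. **General log-concave posteriors.** Stochastic NGVI converges at the rate $\mathcal O(1/T)$ without projection, smoothness or strong convexity (Theorems 1 and 2). Both non-convex examples of Wu & Gardner are covered.
2. **Sampled gradients and Hessians.** When $\kappa<\infty$, the expected gap is at most $\epsilon$ after
$$\mathcal O\big(\kappa d\log(e\kappa d)/\epsilon\big)+\kappa\cdot\mathrm{poly}(d,\Delta_0,\log\kappa)$$
evaluations (Theorem 3). The exponent of $\kappa$ matches a lower bound of Park et al. (2026).
3. **Exact gradients.** From any initialization, $\mathrm{poly}(d,\Delta_0,\log\kappa)\log(e/\epsilon)$ iterations suffice (Corollary 2). Polylogarithmic dependence on $\kappa$ was previously established near the optimum.

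The price is a polynomial dependence on $d$ and $\Delta_0$, whose degree we have not optimized. When these are large compared with $\kappa$, the earlier bounds can be smaller.

## 2. Background

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\partial^j$ for the $j$-th derivative. The letters $c$ and $C$ denote small and large positive absolute constants, which may change between occurrences.

### 2.1 Variational Inference with Gaussians

Let $f(z)=-\log p(y,z)$ on $\mathbb R^d$. The negative ELBO of $q=\mathcal N(\mu,\Sigma)$ is
$$\ell(q)=F(\mu,\Sigma)-\tfrac12\log\det\Sigma+\text{const},\qquad F(\mu,\Sigma)=\mathbb E_qf.$$
The following is assumed throughout.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is convex, $e^{-f}$ is integrable, and $\mathbb E_qf^2<\infty$ for every Gaussian $q$.

Such an $f$ grows at least linearly, so $\ell$ has compact sublevel sets and a minimizer $q^*$. The minimizer is unique by Lemma 4. We write $\Delta(q)=\ell(q)-\ell(q^*)$.

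The function $F$ is smooth even if $f$ is not. Put $g=\nabla_\mu F$ and $H=\nabla_\mu^2F\succeq0$. The heat equation gives $\nabla_\Sigma F=\frac12H$.

### 2.2 Natural Gradient Descent

Gaussians form an exponential family with statistic $\phi(z)=(z,zz^\top)$, natural parameter $\eta=(\Sigma^{-1}\mu,-\frac12\Sigma^{-1})$ and log-partition function $A$. We identify $q$ with $\eta$, and call $\eta$ *valid* if its second component is negative definite.

The Fisher inner product is $\langle v,w\rangle_q=\partial^2A(\eta)[v,w]$, with norm $\|\cdot\|_q$. The subscript $*$ refers to $q^*$. The natural gradient $G$ is defined by $\partial\ell(\eta)[v]=\langle G(\eta),v\rangle_q$. It equals the gradient in the expectation parameter:
$$G(\eta)=\eta+\big(g-H\mu,\ \tfrac12H\big).\tag{1}$$

## 3. Stochastic Natural Gradient VI

We study the canonical update with a constant step size,
$$\eta_{t+1}=\eta_t-\gamma\widehat G_t,\qquad \widehat G_t=G(\eta_t)+\zeta_t,\tag{2}$$
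and write $\Delta_t=\Delta(\eta_t)$. Our examples use two common estimators.

**Data sub-sampling.** Suppose $f=f_0+\sum_{i=1}^nf_i$, where $f_0$ comes from a Gaussian prior. Draw $m$ indices independently and uniformly, and evaluate (1) with $f_0+\frac nm\sum_{j}f_{i_j}$ in place of $f$. The Gaussian integrals are taken to be exact. They are one-dimensional for generalized linear models.

**Bonnet–Price gradients.** Suppose $f=f_0+f_1$, where $f_0$ is a convex quadratic (possibly zero) and $f_1$ is convex and $C^2$. Draw one $z\sim q_t$ and evaluate (1) with
$$\hat g=\nabla f_0(\mu_t)+\nabla f_1(z),\qquad \widehat H=\nabla^2f(z).\tag{3}$$

## 4. Convergence of Stochastic NGVI

This section states the rates and then verifies their assumptions on examples. All proofs are in the appendix.

**Definition 1.** Fix $D\ge\max\{1,2\Delta_0\}$ and let $\mathcal S=\{q:\Delta(q)\le D\}$. Fix
$$L\ge\log\Big(e+\sup_{q\in\mathcal S}\sqrt{\mathrm{Var}_qf}\Big),$$
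and set, with the absolute constants produced in Appendices A and B,
$$\alpha=\frac{c}{DL(\sqrt d+L)},\qquad\beta=CL(\sqrt d+LD),\qquad r=\frac cL.$$

The supremum is finite because $\mathcal S$ is compact. It is invariant under affine changes of $z$.

**Assumption 2.** Let $\mathbb E_t$ denote expectation given the past. There are $k\ge2$ and $V,V_k>0$ such that, whenever $q_t\in\mathcal S$,
$$\mathbb E_t\zeta_t=0,\qquad\mathbb E_t\|\zeta_t\|_{q_t}^2\le V,\qquad\mathbb E_t\|\zeta_t\|_{q_t}^k\le V_k^{k/2}.$$

For a horizon $T$ and a failure probability $\delta\in(0,1)$, define
$$U=k^2\delta^{-2/k}\big(V+T^{2/k-1}V_k\big).$$
A variance bound alone is enough, since $k=2$ gives $U=8V/\delta$. Higher moments improve the dependence on $\delta$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, $0<\gamma\le1/(2\beta)$, and $\beta\gamma^2TU\le cD$. There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $t\le2T$, the iterate $\eta_t$ is valid, $\Delta_t<D$, and
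$$\Delta_t\le2e^{-\alpha\gamma t}\Delta_0+C\beta\gamma^2TU.$$

For instance, let $\epsilon\le1$, $k=2$, $K=\alpha^{-1}\log(4D/\epsilon)$ and $\gamma=K/T$. Then $\Delta_T\le\epsilon$ with probability at least $1-\delta$ once
$$T\ge C\beta K\big(1+KV/(\delta\epsilon)\big).\tag{4}$$

Averaging removes the logarithm and improves the constant. Let $J=\partial G(\eta^*)$, so that $\partial^2\ell(\eta^*)[v,w]=\langle v,Jw\rangle_*$. Let $V_*>0$ satisfy
$$\mathbb E_t\langle\zeta_t,J^{-1}\zeta_t\rangle_*\le V_*\quad\text{whenever }q_t\in\mathcal S\text{ and }\|\eta_t-\eta^*\|_*\le r.$$
By Proposition 2 and (7) below, $V_*=C\sqrt d\,LV$ is always admissible. Put $\chi=\max\{1,V/V_*\}$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold. Run (2) for $2T$ steps with $\gamma=K/T$, where
$$K\ge\frac C\alpha\max\Big\{\chi dL^2\beta,\ \log\Big(e+\frac{DT}V\Big)\Big\},\qquad T\ge C\max\Big\{\beta K,\ \frac{\chi d^{5/2}L^7\beta^2K^3U}{\alpha}\Big\}.\tag{5}$$
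Then Theorem 1 applies, and $\bar\eta=\frac1T\sum_{t=T}^{2T-1}\eta_t$ satisfies
$$\mathbb E\big[\Delta(\bar\eta)\,\mathbf 1_{\mathcal E}\big]\le\frac{V_*}T.$$

Three points help to interpret this rate.

- For a Gaussian posterior, $J$ is the identity and $V_*$ is the noise variance in the Fisher norm. In general, $V_*$ corresponds to the asymptotic constant of Polyak & Juditsky (1992).
- No problem constant needs to be known. For fixed $\delta$ and $k=2$, the choice $\gamma=T^{-3/4}$ satisfies (5) once $T$ is polynomially large.
- The event $\mathcal E$ cannot be dropped in this generality, because Assumption 2 allows an iterate to be invalid with positive probability.

The event can be dropped in the following setting.

**Example 1 (Smooth and Strongly Log-Concave Posteriors).** Let $f\in C^2$, and suppose that some $Q\succ0$ satisfies
$$Q\preceq\nabla^2f(z)\preceq\kappa Q\ \text{ for all }z,\qquad Q\preceq\Sigma_0^{-1}\preceq\kappa Q.$$
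The best such $\kappa$ is the affine-invariant condition number of Lai & Chen (2026). Their initialization $\Sigma_0^{-1}=\nabla^2f(\mu_0)$ is allowed, so $Q$ need not be known.

**Theorem 3.** In Example 1, $L=C\log(e\kappa dD)$ is admissible. Moreover, there are $N_1,N_2\le\mathrm{poly}(d,D,\log\kappa)$, depending only on $d,D,\kappa$, such that the following holds. For every $T\ge\kappa N_2$, the update (2) with the estimator (3) and $\gamma=N_1\log T/T$ satisfies
$$\mathbb E\,\Delta(\bar\eta)\le\frac{C\kappa d\log(e\kappa d)}T.$$

**Optimality in $\kappa$.** For every large $\kappa$, Park et al. (2026) construct a family with $I\preceq\nabla^2f\preceq\kappa I$, $d=\Theta(\log^2\kappa)$ and $\Delta(\mathcal N(0,I))=\mathcal O(1)$. They consider randomized algorithms that query $f$ and its derivatives up to a fixed order at points. Any such algorithm needs $\kappa\exp(-C(\log\kappa)^{3/4})$ queries to reach a certain constant expected gap on the whole family. On this family, Theorem 3 uses $\kappa\,\mathrm{polylog}\,\kappa$ queries. Hence no algorithm admits a bound of the form $\kappa^a\,\mathrm{poly}(d,D,\log\kappa,1/\epsilon)$ with $a<1$, and single-sample NGVI attains $a=1$.

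**Example 2 (Logistic and Poisson Regression).** Take the prior $\mathcal N(0,I)$, features with $|x_i|\le R$, and $q_0=\mathcal N(0,(1+R)^{-2}I)$. Logistic regression has $f_i(z)=\log(1+e^{-y_ix_i^\top z})$ with $y_i=\pm1$. Poisson regression has $f_i(z)=e^{x_i^\top z}-y_ix_i^\top z+\log y_i!$ with integers $0\le y_i\le y_{\max}$.

**Corollary 1.** With data sub-sampling, Assumption 2 holds for $k=2$ and $V=CL^2n(n+D^2)/m$, with the following choices.

| Model | $D$ | $L$ |
|---|---|---|
| Logistic | $C(n+d\log(1+R))$ | $C\log(ndD(1+R))$ |
| Poisson | $C(n(1+y_{\max}^2)+d\log(1+R))$ | $C(1+R^2)(d+D)$ |

For logistic regression, the complexity (4) is therefore polylogarithmic in the feature scale $R$, although $\kappa$ grows like $R^2$. For Poisson regression it is polynomial in $n,d,R,y_{\max}$.

## 5. ELBO Landscape

Two properties of the ELBO drive the rates in §4. The first is a descent inequality for steps of any length. Let $\widetilde\Delta=\min\{\Delta,D\}$ at valid parameters and $\widetilde\Delta=D$ elsewhere.

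**Proposition 1.** For every $q\in\mathcal S$ with parameter $\eta$, we have $\|G(\eta)\|_q\le C(\sqrt d+LD)$, and for every $v$,
$$\widetilde\Delta(\eta+v)\le\Delta(\eta)+\langle G(\eta),v\rangle_q+\tfrac\beta2\|v\|_q^2.$$
In particular, $\|G(\eta)\|_q^2\le2\beta\Delta(\eta)$.

The second is the PL inequality.

**Proposition 2.** For every $q\in\mathcal S$,
$$\|G(\eta)\|_q^2\ \ge\ \frac{c\min\{\Delta(q),1\}}{L(\sqrt d+L)}\ \ge\ 2\alpha\Delta(q).\tag{6}$$
If $\Delta(q)\le c/(\sqrt dL)$, then $\|\eta-\eta^*\|_*^2\le C\sqrt dL\,\Delta(q)$. The eigenvalues of $J$ are at least $c/(\sqrt dL)$.

The idea is as follows. Since $f$ is convex, $x^\top Hx$ is a normalized Laplace transform of a nonnegative measure. A Laplace transform is log-convex in $\eta$, so a crude upper bound of order $e^L$ forces its logarithm to be $\mathcal O(L)$-Lipschitz. Now suppose the natural gradient is small. Then $H\approx\Sigma^{-1}$, and this curvature persists on a Fisher ball of radius $c/L$. Convexity in the mean and covariance square root extends the resulting lower bound on $\ell$ to all Gaussians.

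**Corollary 2.** With exact gradients and $\gamma=1/\beta$, the update (2) reaches gap $\epsilon\le1$ within
$$CL^2(\sqrt d+L)(\sqrt d+LD)\big(D+\log(1/\epsilon)\big)$$
iterations. In Example 1, this is polylogarithmic in $\kappa$.

## 6. Related Work

The theorem of Wu & Gardner (2024) holds for any conjugate exponential family, uses a different notion of variance, and has no burn-in. Ours concerns the Gaussian family and drops conjugacy. Guilmeau et al. (2026) extend the mirror descent analysis under relative strong convexity, which fails for non-convex objectives. Sun et al. (2025) prove a PL inequality on compact boxes and an $\mathcal O(1/T)$ rate for log-concave likelihoods, for a projected mean-field method.

Lai & Chen (2026) is the closest work. They study the natural gradient flow and two discretizations that agree with (2) to first order. A control variate improves their sampling bound quoted in §1, but their global guarantee is of order $\kappa^2$ even without noise. They also prove sharp local rates that are polylogarithmic in $\kappa$ in fixed dimension. Their sufficient condition for these rates is a gap polynomially small in $1/\kappa$. For finite $\kappa$, our bound on $J$ is a slightly weaker form of theirs. The new point is that (6) holds on the whole sublevel set, and without curvature bounds.

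For Euclidean and Bures–Wasserstein methods with Hessian estimators, Diao et al. (2023) and Kim et al. (2026) obtain a leading term of order $\kappa d/\epsilon$, up to logarithms, for the scaled squared Wasserstein error. Their burn-in terms are superlinear in $\kappa$.

Our proofs borrow several ideas. Convexity in square-root coordinates is from Challis & Barber (2013) and Domke (2020). Lemmas 1 and 5 are relatives of the gradient estimate of Hamilton (1993) and of the level-one inequality (see O'Donnell, 2014). Passing from a small local gradient to global near-optimality follows self-concordant analysis (Nesterov & Nemirovskii, 1994). The averaging decomposition is that of Polyak & Juditsky (1992).

## 7. Conclusion

Log-concavity and an integrability condition suffice for stochastic Gaussian NGVI to converge at the rate $\mathcal O(1/T)$. Conditioning affects the landscape only through a logarithm. The remaining factor $\kappa$ in Theorem 3 comes from estimating Gaussian expectations, and its exponent cannot be reduced with pointwise queries. The best dependence of the burn-in on $d$ and $\Delta_0$ remains open.

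## A. Gaussian Distributions: Local Estimates

An invertible affine change of $z$ acts linearly on $\eta$ and preserves $\Delta$, $L$ and the Fisher metric. Both $G$ and the estimators of §3 transform by the same linear map. We may therefore *standardize* any given $q$ to $\mathcal N(0,I)$.

In these coordinates we drop the subscript $q$. For $v=(a,B)$,
$$\|v\|^2=|a|^2+2\|B\|_F^2,\qquad G(\eta)=\big(g,\tfrac12(H-I)\big).$$
The Gaussian $q_v$ with parameter $\eta+v$ has $\Sigma_v=(I-2B)^{-1}$ and $\mu_v=\Sigma_va$. We define $g_v,H_v,G_v$ likewise.

On $\|v\|\le\frac14$ we have $\frac12I\preceq\Sigma_v\preceq2I$ and $|\mu_v|\le1$. On this ball, the derivatives of orders one to three of $\mu_v$, $\Sigma_v$ and $\nabla A=(\mu_v,\Sigma_v+\mu_v\mu_v^\top)$ are bounded by absolute constants in the Euclidean and Frobenius norms. Indeed, each is a sum of boundedly many products, and $\|XY\|_F\le\|X\|_{\rm op}\|Y\|_F$.

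Thus $\partial^2A,\partial^3A,\partial^4A$ are bounded there. So are
$$\psi(v)=A(\eta+v)-A(\eta)-\partial A(\eta)[v]\ge0$$
and its first two derivatives. The bound on $\partial^3A$ gives an absolute $r_0\in(0,\frac1{12}]$ such that
$$\tfrac12\|w\|\le\|w\|_{q_v}\le2\|w\|\qquad\text{for }\|v\|\le r_0.\tag{7}$$

**Lemma 1.** Let $h\ge1$ be measurable and $L'\ge1$. Suppose $\bar h(v)=\mathbb E_{q_v}h\le e^{L'}$ for $\|v\|\le r_0$. Then for $\|v\|\le r_0/4$ and $\|w\|=1$,
$$|\partial\bar h(v)[w]|\le CL'\,\bar h(v),\qquad|\partial^2\bar h(v)[w,w]|\le CL'^2\,\bar h(v).$$

*Proof.* Let
$$Z(v)=\bar h(v)e^{\psi(v)}=\mathbb E_q\big[h\,e^{v\cdot(\phi-\mathbb E_q\phi)}\big].$$
By Hölder's inequality, $\log Z$ is convex. It lies in $[0,CL']$ on the ball of radius $r_0$, so it is $CL'$-Lipschitz on the ball of radius $r_0/2$. Hence $|\partial Z[w]|\le CL'Z$.

Put $s=r_0/(4L')$. Since $x^2\le s^{-2}(e^{sx}+e^{-sx})$,
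$$0\le\partial^2Z(v)[w,w]\le s^{-2}\big(Z(v+sw)+Z(v-sw)\big)\le CL'^2Z(v).$$
The product rule applied to $\bar h=Ze^{-\psi}$ finishes the proof. ∎

**Lemma 2.** Standardize $q\in\mathcal S$ and let $W=\|I+H_0\|_F$, so that $\sqrt d\le W\le2\sqrt d+\sqrt2\|G_0\|$. There is $r=c/L\le r_0/4$ such that, for $\|v\|\le r$ and $j=1,2$,
$$\tfrac9{10}(I+H_0)\preceq I+H_v\preceq\tfrac{10}9(I+H_0),\qquad\|\partial^jH_v\|\le CL^jW.$$
Here the values of $\partial^jH_v$ are measured in the Frobenius norm.

*Proof.* Fix a unit vector $x$ and $\|v\|\le r_0$. Differentiating the Gaussian density gives
$$x^\top H_vx=\mathbb E_{q_v}[(f-\mathbb E_qf)\,P],\qquad P=\big(x^\top\Sigma_v^{-1}(z-\mu_v)\big)^2-x^\top\Sigma_v^{-1}x.$$
We have $\mathbb E_{q_v}P^4\le C$ and $\mathbb E_q(q_v/q)^3=e^{\psi(3v)-3\psi(v)}\le C$. Two applications of Cauchy–Schwarz yield
$$x^\top H_vx\le\sqrt{\mathrm{Var}_qf}\,\big(\mathbb E_q(q_v/q)^3\big)^{1/4}\big(\mathbb E_{q_v}P^4\big)^{1/4}\le Ce^L.$$

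By convexity of $f$,
$$h_s(z)=1+s^{-2}\big(f(z+sx)+f(z-sx)-2f(z)\big)\ge1.$$
Since $F$ is smooth, $\bar h_s(v)\to1+x^\top H_vx$ as $s\to0$, uniformly on the ball and together with its derivatives. Apply Lemma 1 with $L'=CL$ and let $s\to0$. For $\|v\|\le r_0/4$ and unit $w$, we get
$$-CL^j(I+H_v)\preceq\partial^jH_v[w,\dots,w]\preceq CL^j(I+H_v).$$

The case $j=1$ says that $\log(1+x^\top H_vx)$ is $CL$-Lipschitz, which gives the first claim. Next, $-N\preceq Y\preceq N$ implies $\|Y\|_F\le\|N\|_F$, as one sees in an eigenbasis of $Y$. This and polarization give the second claim. ∎

**Lemma 3.** In the setting of Lemma 2, for $\|v\|\le r$ and $j=1,2$,
$$\|\partial^jG_v\|\le CL^jW,\qquad\|\partial^{j+1}\ell(\eta+v)\|\le CL^j(\sqrt d+\|G_0\|).$$

*Proof.* Let $\Theta_vx=\partial H_v[(\Sigma_v^{-1}x,0)]$ be the derivative of $H$ along a shift $x$ of the mean. Let $\Theta_v^\top$ be its adjoint for the Euclidean and Frobenius inner products. Lemma 2 gives $\|\Theta_v\|\le CLW$ and $\|\partial\Theta_v\|\le CL^2W$.

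From $\nabla_\Sigma F=\frac12H$ we get $\partial g_v[w]=H_v\,\partial\mu_v[w]+\frac12\Theta_v^\top\partial\Sigma_v[w]$. Hence
$$\partial(g_v-H_v\mu_v)[w]=\tfrac12\Theta_v^\top\partial\Sigma_v[w]-\partial H_v[w]\,\mu_v.$$
This identity, its derivative and (1) give the first bound. In particular, $\|G_v\|\le\|G_0\|+CW$. The second bound follows by differentiating $\partial\ell(\eta+v)[w]=\partial^2A(\eta+v)[G_v,w]$. ∎

## B. Missing Proofs in §5

*Proof of Proposition 1.* Standardize $q$. If $G_0\ne0$, take a step of length $s\le r$ in the direction $-G_0$. Lemma 3 gives
$$-D\le-s\|G_0\|+CL(\sqrt d+\|G_0\|)s^2.$$
Choosing $s=c/L$ with $c$ small yields $\|G_0\|\le C(\sqrt d+LD)$.

Lemma 3 now bounds $\partial^2\ell$ by $\beta$ on the ball of radius $r$. This proves the descent inequality for $\|v\|\le r$.

Enlarge the constant in $\beta$ so that $\beta\ge\max\{4\|G_0\|/r,\,4D/r^2\}$. For $\|v\|>r$, the right side of the descent inequality is then at least $\beta r^2/4\ge D$, so the inequality holds there too. The last claim follows by taking $v=-G_0/\beta$. ∎

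From now on let $\theta=(\sqrt dL)^{-1/2}$.

**Lemma 4.** Standardize $q\in\mathcal S$ and suppose $\|G_0\|\le\frac14$. Write any Gaussian as $q'=\mathcal N(u,(I+X)^2)$ with symmetric $X\succ-I$, and let $\rho=\|(u,X)\|$. Then, for an absolute $c_0>0$,
$$\ell(q')-\ell(q)-\langle G_0,(u,X)\rangle\ge c_0\min\{\theta^2\rho^2,\ \theta\rho,\ \rho/L\}.\tag{8}$$

*Proof.* The function
$$\mathcal R(u,X)=\mathbb E_qf\big(u+(I+X)z\big)-\mathbb E_qf-g_0^\top u-\operatorname{tr}(H_0X)$$
is convex, and it vanishes at the origin together with its gradient. So $\mathcal R\ge0$. The left side of (8) equals
$$\mathcal R(u,X)+\operatorname{tr}X-\log\det(I+X).\tag{9}$$
Applying $x-\log(1+x)\ge x^2/(2+2|x|)$ to the eigenvalues gives
$$\operatorname{tr}X-\log\det(I+X)\ge\tfrac14\min\{\|X\|_F^2,\|X\|_F\}.\tag{10}$$

We need two estimates on $\mathcal R$. Since $\|G_0\|\le\frac14$, we have $\frac12I\preceq H_0\preceq\frac32I$ and $W\le3\sqrt d$. By Lemma 2, $\frac13I\preceq H_v\preceq2I$ for $\|v\|\le r$. Taking $v$ along the segment to $(u,0)$ gives
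$$\mathcal R(u,0)\ge|u|^2/6\qquad\text{for }|u|\le r.$$
If $\|X\|_F\le r/2$ and $s\in[0,1]$, then $\mathcal N(0,(I+sX)^2)=q_{v(s)}$ with $\|v(s)\|\le2\|X\|_F$. Lemma 2 then gives
$$\mathcal R(0,X)=\int_0^1\operatorname{tr}\big((H_{v(s)}-H_0)X+sH_{v(s)}X^2\big)\,ds\le C\theta^{-2}\|X\|_F^2.$$

Fix a small absolute $c_1\le\frac12$. If $\|X\|_F\ge c_1\theta|u|$, then $\|X\|_F\ge c\theta\rho$, and (10) proves the lemma.

Otherwise $|u|\ge\rho/2$. Let $s=\min\{1,r/|u|\}$, so that $\|sX\|_F\le r/2$. The point $(su/2,0)$ is the midpoint of $(su,sX)$ and $(0,-sX)$. By convexity,
$$\mathcal R(su,sX)\ge2\mathcal R(su/2,0)-\mathcal R(0,-sX)\ge\big(\tfrac1{12}-Cc_1^2\big)s^2|u|^2\ge\tfrac1{24}s^2|u|^2.$$
Using convexity once more,
$$\mathcal R(u,X)\ge\mathcal R(su,sX)/s\ge\tfrac1{24}\min\{|u|^2,r|u|\}.$$
This proves (8). ∎

*Proof of Proposition 2.* We may assume $c_0\le\frac14$. If $\|G\|_q\ge c_0\min\{\theta,1/L\}$, the first inequality in (6) is immediate. Otherwise, apply Lemma 4 with $q'=q^*$:
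$$\Delta(q)\le\|G\|_q\,\rho-c_0\min\{\theta^2\rho^2,\theta\rho,\rho/L\}.$$
If the second or third term attains the minimum, the right side is nonpositive. If the first does, the right side is at most $\|G\|_q^2/(4c_0\theta^2)$. In both cases $\|G\|_q^2\ge4c_0\theta^2\Delta(q)$, as required. The second inequality in (6) holds because $\min\{\Delta,1\}\ge\Delta/D$ on $\mathcal S$.

Next apply Lemma 4 at $q^*$, where $G=0$. If $\Delta(q')\le c\theta^2$, then $\rho\le\frac1{10}$, because $\theta^2\le\min\{\theta,1/L\}$. In this range, $\Delta(q')\ge c_0\theta^2\rho^2$. Also,
$$\eta'-\eta^*=\big((I+X)^{-2}u,\ \tfrac12(I-(I+X)^{-2})\big)$$
has norm at most $2\rho$. This proves the distance bound. Letting $\eta'\to\eta^*$ proves the bound on $J$. ∎

*Proof of Corollary 2.* By Proposition 1, $\widetilde\Delta(\eta_{t+1})\le\Delta_t-\|G(\eta_t)\|_{q_t}^2/(2\beta)$. By induction, all iterates are valid and have gap below $D$. By (6), each step lowers the gap by at least $c\min\{\Delta_t,1\}/(\beta L(\sqrt d+L))$. Count the steps with $\Delta_t\ge1$ and with $\Delta_t<1$ separately. ∎

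## C. Proofs of the Main Theorems

We use the Burkholder–Rosenthal inequality (Pinelis, 1994, Theorem 4.1). For $k\ge2$ and martingale differences $m_t$ in a Euclidean space,
$$\Big\|\max_j\Big|\sum_{t<j}m_t\Big|\Big\|_{L^k}\le Ck\Big(\Big\|\Big(\sum_t\mathbb E_t|m_t|^2\Big)^{1/2}\Big\|_{L^k}+\big\|\max_t|m_t|\big\|_{L^k}\Big).\tag{11}$$

*Proof of Theorem 1.* Write $\widetilde\Delta_t=\widetilde\Delta(\eta_t)$, and let $\tau$ be the first time that $\widetilde\Delta_t=D$. For $t<\tau$, Propositions 1 and 2 and $\gamma\le1/(2\beta)$ give
$$\widetilde\Delta_{t+1}\le(1-\alpha\gamma)\Delta_t-\gamma\langle G(\eta_t),\zeta_t\rangle_{q_t}+\beta\gamma^2\|\zeta_t\|_{q_t}^2.\tag{12}$$

Put $b=\beta\gamma^2TU$ and $s_t=(\widetilde\Delta_t+b)^{1/2}$. Concavity of the square root gives $s_{t+1}\le s_t+(\widetilde\Delta_{t+1}-\Delta_t)/(2s_t)$. Also $\Delta_t/s_t\ge s_t-\sqrt b$. Hence, for $t<\tau$,
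$$s_{t+1}-\sqrt b\le\Big(1-\frac{\alpha\gamma}2\Big)(s_t-\sqrt b)+m_t+\frac{\beta\gamma^2\|\zeta_t\|_{q_t}^2}{2\sqrt b},\qquad m_t=-\frac{\gamma\langle G(\eta_t),\zeta_t\rangle_{q_t}}{2s_t}.$$
Set $m_t=0$ for $t\ge\tau$. The $m_t$ are martingale differences. For $t<\tau$, the bound $\|G(\eta_t)\|_{q_t}^2\le2\beta\Delta_t$ gives $|m_t|\le\gamma\sqrt\beta\|\zeta_t\|_{q_t}$.

Define
$$S_1=\max_{j\le2T}\Big|\sum_{t<j}m_t\Big|,\qquad S_2=\Big(\sum_{t<\tau\wedge2T}\beta\gamma^2\|\zeta_t\|_{q_t}^2\Big)^{1/2}.$$
Inequality (11) applies to $S_1$. It also applies to $S_2$: standardize $\zeta_t$ at $q_t$ and place it in the $t$-th block of a product space. Both therefore have $L^k$ norm at most
$$Ck\gamma\sqrt\beta\big(\sqrt{TV}+T^{1/k}\sqrt{V_k}\big)\le C\delta^{1/k}\sqrt b.$$
By Markov's inequality, the event $\mathcal E=\{S_1,S_2\le C\sqrt b\}$ has probability at least $1-\delta$.

Unroll the recursion. The weights on the $m_t$ are increasing and lie in $[0,1]$, so summation by parts bounds their weighted sum by $2S_1$. On $\mathcal E$, for $t\le\tau\wedge2T$,
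$$\widetilde\Delta_t^{1/2}\le s_t\le e^{-\alpha\gamma t/2}\sqrt{\Delta_0}+C\sqrt b.$$
Since $\Delta_0\le D/2$ and $b\le cD$, the right side is below $\sqrt D$. Thus $\tau>2T$ on $\mathcal E$, and squaring finishes the proof. ∎

*Proof of Theorem 2.* Conditions (5) imply the hypotheses of Theorem 1, as well as $e^{-\alpha K}\Delta_0\le V/T$. Standardize $q^*$, and put $e_t=\eta_t-\eta^*$ and $M=L^2\sqrt d$. Note that $M^2\theta^{-6}=d^{5/2}L^7$. In this proof, each $c$ can be made as small as needed by enlarging $C$ in (5).

Let $T\le t\le2T$. Taking expectations in (12) and iterating gives
$$\mathbb E[\Delta_t\mathbf 1_{t<\tau}]\le e^{-\alpha K}\Delta_0+\frac{\beta\gamma V}\alpha\le a:=\frac{2\beta KV}{\alpha T}.$$
On $\mathcal E$, Theorem 1 and (5) give
$$\Delta_t\le\bar b:=\frac{C\beta K^2U}T\le\frac{c\,\theta^6}{M^2}\cdot\frac{\alpha}{\chi\beta K}.$$
Proposition 2 therefore yields, on $\mathcal E$,
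$$\|e_t\|^2\le C\theta^{-2}\Delta_t,\qquad\|e_t\|\le c\theta^2/M\le r.$$

The average $\bar e=\bar\eta-\eta^*$ also has norm at most $c\theta^2/M$. Lemma 3 at $q^*$ and the bound on $J$ give
$$\Delta(\bar\eta)\le\tfrac12\langle\bar e,J\bar e\rangle+CM\|\bar e\|^3\le\tfrac23\langle\bar e,J\bar e\rangle.$$
Lemma 3 also gives $\|G(\eta_t)-Je_t\|\le CM\|e_t\|^2$. Averaging (2) over $T\le t<2T$, we obtain
$$J\bar e=-\bar\zeta+w,\qquad w=\frac{e_T-e_{2T}}K-\frac1T\sum_t\big(G(\eta_t)-Je_t\big),$$
where $\bar\zeta$ is the averaged noise. Using $(x+y)^2\le\frac54x^2+5y^2$,
$$\Delta(\bar\eta)\le\tfrac56\langle\bar\zeta,J^{-1}\bar\zeta\rangle+C\theta^{-2}\|w\|^2\qquad\text{on }\mathcal E.$$

On $\mathcal E$, $\bar\zeta$ equals the average of the martingale differences $\zeta_t\mathbf 1\{t<\tau,\|e_t\|\le r\}$. By their orthogonality, the first term contributes at most $5V_*/(6T)$. For the second term,
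$$\theta^{-2}\,\mathbb E[\|w\|^2\mathbf 1_{\mathcal E}]\le\frac{Ca}{\theta^4K^2}+\frac{CM^2a\bar b}{\theta^6}\le\frac{cV}{\chi T}\le\frac{cV_*}T.$$
The middle inequality uses the lower bound on $K$ and the upper bound on $\bar b$. Adding the two contributions proves the theorem. ∎

## D. Stochastic Gradient Variance in Examples 1 and 2

### D.1 Bonnet–Price Stochastic Gradient

The generic bound on $V_*$ loses a factor $\sqrt d$. The next lemma avoids this loss.

**Lemma 5.** Let $z\sim\mathcal N(0,I_d)$. Let $Y(z)$ be a symmetric $d\times d$ matrix with $0\preceq Y\preceq\kappa I$ and $\mathbb EY=I$. Then $\Theta_i=\mathbb E[z_iY]$ satisfy
$$\sum_i\|\Theta_i\|_F^2\le8d\log(\kappa d).$$

*Proof.* Let $\sigma=\sum_i\|\Theta_i\|_F^2$, which we may assume is positive. Put $s=\sqrt{\sigma/d}$ and
$$N=sI+s^{-1}\sum_i\Theta_i^2,\qquad Z_i=N^{-1/2}\Theta_iN^{-1/2},\qquad Z=\sum_iz_iZ_i.$$
Then $\operatorname{tr}N=2\sqrt{\sigma d}$. Since $N^{-1}\preceq s^{-1}I$, we have $\sum_iZ_i^2\preceq I$. Under this condition, the bound for matrix Gaussian series (Tropp, 2012, §4) gives $\mathbb E\operatorname{tr}e^{xZ}\le de^{x^2/2}$ for all $x>0$.

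The weight $w=\operatorname{tr}(NY)/\operatorname{tr}N$ satisfies $0\le w\le\kappa$ and $\mathbb Ew=1$. By Jensen's inequality,
$$\exp\big(x\,\mathbb E[w\lambda_{\max}(Z)]\big)\le\mathbb E\big[we^{x\lambda_{\max}(Z)}\big]\le\kappa de^{x^2/2}.$$
Optimizing over $x$ gives $\mathbb E[w\lambda_{\max}(Z)]\le\sqrt{2\log(\kappa d)}$. Finally,
$$\sigma=\mathbb E\operatorname{tr}(N^{1/2}YN^{1/2}Z)\le\operatorname{tr}N\cdot\mathbb E[w\lambda_{\max}(Z)]\le\sqrt{8\sigma d\log(\kappa d)}.\qquad∎$$

*Proof of Theorem 3.* For every $z$ and every Gaussian $q$, in any coordinates,
$$0\preceq\nabla^2f_1(z)\preceq\nabla^2f(z)\preceq\kappa Q\preceq\kappa H(q).\tag{13}$$

**Step 1: $L$, $V$ and $V_k$.** Standardize $q\in\mathcal S$. By (13), $\mathbb E\|\nabla^2f\|_F^2\le\kappa\|H\|_F^2\le\kappa W^2$, and the same bound holds for $f_1$. The Gaussian Poincaré inequality gives
$$\mathrm{Var}_qf\le\mathbb E|\nabla f|^2\le|g|^2+\kappa W^2,\qquad\mathbb E\|\zeta\|^2\le2\kappa W^2.$$
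Let $L_0$ be the smallest admissible $L$. Proposition 1 bounds $|g|$ and $W$ by $C(\sqrt d+L_0D)$. Hence $e^{L_0}\le CL_0D\sqrt{\kappa d}$, which implies $L_0\le C\log(e\kappa dD)$.

By (13), $\nabla f_1$ is $\kappa W$-Lipschitz and $\|\widehat H\|_F\le\kappa W$. So $\|\zeta\|\le C\kappa W(|z|+\sqrt d)$. Assumption 2 thus holds for every $k\ge2$ with
$$V=C\kappa(\sqrt d+LD)^2,\qquad V_k=C\kappa(d+k)V.$$

**Step 2: $V_*$.** Standardize $q^*$. Then $H(q^*)=I$, so $\nabla^2f\preceq\kappa I$. The map $\Theta$ from the proof of Lemma 3 is $\Theta x=\sum_ix_i\mathbb E[z_i\nabla^2f]$, and Lemma 5 applies with $Y=\nabla^2f$.

The coordinates $(u,X)$ of Lemma 4 agree with $\eta-\eta^*$ to first order, and $q^*$ is a critical point. By (9), for $v=(u,X)$,
$$\langle v,Jv\rangle=\partial^2\mathcal R(0)[v,v]+\|X\|_F^2.$$
The form $\partial^2\mathcal R(0)[v,v]$ equals $|u|^2+2u^\top\Theta^\top X$ plus a term depending only on $X$. It is nonnegative for all $u$, so that term is at least $|\Theta^\top X|^2$. Therefore
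$$\langle v,Jv\rangle\ge|u+\Theta^\top X|^2+\|X\|_F^2.$$

At a Gaussian $q$ with $\|\eta-\eta^*\|\le r$, write the noise as $\zeta=(s,\frac12E)$, where $E=\widehat H-H$ and $s=\hat g-g-E\mu$. Then
$$\langle\zeta,v\rangle=s^\top(u+\Theta^\top X)+\operatorname{tr}\big((E-\Theta s)X\big).$$
Consequently,
$$\langle\zeta,J^{-1}\zeta\rangle=\sup_v\big\{2\langle\zeta,v\rangle-\langle v,Jv\rangle\big\}\le|s|^2+\|E-\Theta s\|_F^2.$$

At this $q$ we have $H\preceq2I$, $\Sigma\preceq2I$ and $|\mu|\le1$. Hence $\mathbb E(\nabla^2f)^2$ and $\mathbb E(\nabla^2f_1)^2$ are both at most $2\kappa I$. This gives $\mathbb EE^2\preceq2\kappa I$. The Poincaré inequality gives $\mathrm{Cov}(\hat g)\preceq4\kappa I$, so $\mathbb Ess^\top\preceq12\kappa I$. By Lemma 5, we may take
$$V_*=C\kappa d\log(e\kappa d).$$

**Step 3: a crude bound off $\mathcal E$.** Choose coordinates with $Q=I$ and the minimizer of $f$ at the origin, and normalize $f(0)=0$. Assume $\gamma\kappa\le1$. The update reads
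$$\Sigma_{t+1}^{-1}=(1-\gamma)\Sigma_t^{-1}+\gamma\widehat H_t,\qquad\mu_{t+1}=\mu_t-\gamma\Sigma_{t+1}\hat g_t.$$
Thus $I\preceq\Sigma_t^{-1}\preceq\kappa I$ for all $t$. Write the sample as $\mu_t+\Sigma_t^{1/2}u_t$ with $u_t$ standard normal. Smoothness of $f$ gives
$$\begin{aligned}f(\mu_{t+1})-f(\mu_t)&\le-\gamma\nabla f(\mu_t)^\top\Sigma_{t+1}\hat g_t+\tfrac\gamma2\hat g_t^\top\Sigma_{t+1}\hat g_t\\&\le\tfrac\gamma2|\hat g_t-\nabla f(\mu_t)|^2\le\kappa|u_t|^2.\end{aligned}$$

Since $\frac12|z|^2\le f\le\frac\kappa2|z|^2$, the minimum of $F-\frac12\log\det\Sigma$ lies in $[\frac d2,\frac d2(1+\log\kappa)]$. When $I\preceq\Sigma^{-1}\preceq\kappa I$, we also have $f(\mu)\le F\le f(\mu)+\kappa d/2$. Together these give $|\Delta(q)-f(\mu)|\le\kappa d$ for such $q$.

The precision of $\bar\eta$ lies in the same range, and its mean satisfies $|\bar\mu|\le\kappa\max_t|\mu_t|$. So $f(\bar\mu)\le\kappa^3\max_tf(\mu_t)$. If $T\ge\kappa dD$, it follows that
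$$\big(\mathbb E\,\Delta(\bar\eta)^2\big)^{1/2}\le C\kappa^4dDT\le CT^5.$$

**Step 4: conclusion.** Take $\delta=T^{-12}$ and $k=2\log T$. For $T\ge\max\{3,\kappa d\}$, Step 1 gives $U\le CV\log^3T$.

The numbers $\alpha^{-1}$, $\beta$, $L$, $\chi$ and $V/\kappa$ are all at most $\mathrm{poly}(d,D,\log\kappa)$. With $N_1=C\chi dL^2\beta/\alpha$, the choice $K=N_1\log T$ meets the first condition in (5). The second condition and the requirements of Step 3 hold once $T/\log^6T\ge\kappa\,\mathrm{poly}(d,D,\log\kappa)$. This is true for all $T\ge\kappa N_2$ with a suitable $N_2\le\mathrm{poly}(d,D,\log\kappa)$.

By Theorem 2 and Cauchy–Schwarz,
$$\mathbb E\,\Delta(\bar\eta)\le\frac{V_*}T+CT^5\sqrt\delta\le\frac{C\kappa d\log(e\kappa d)}T.\qquad∎$$

### D.2 Data Sub-Sampling Stochastic Gradient

*Proof of Corollary 1.* In both models $f_i\ge0$, and
$$\ell(q)=\sum_i\mathbb E_qf_i+\mathrm{KL}\big(q\,\|\,\mathcal N(0,I)\big)\ge0.$$
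At $q_0$, the KL term is at most $d\log(1+R)$. For logistic regression, $f_i\le1+|x_i^\top z|$, so $\mathbb E_{q_0}f_i\le2$. For Poisson regression, $\mathbb E_{q_0}f_i\le2+y_{\max}^2$. The stated $D$ is therefore at least $2\ell(q_0)$.

On $\mathcal S$ we then have $\ell\le2D$. This gives $\sum_i\mathbb E_qf_i\le2D$ and, through the KL term, $\mathbb E_q|z|^2\le C(d+D)$. So $x_i^\top z$ is Gaussian with second moment at most $CR^2(d+D)$, and $\mathbb E_q|z|^4\le C(d+D)^2$. For the Poisson model we also use
$$\|e^{x^\top z}\|_{L^2(q)}=e^{x^\top\mu+x^\top\Sigma x}.$$
In both models, it follows that the stated $L$ is admissible and that $\|1+f_i\|_{L^2(q)}\le e^L$.

By Cauchy–Schwarz, $\mathbb E_{q_v}(1+f_i)\le Ce^L$ for $\|v\|\le r_0$. Lemma 1 with $h=1+f_i$ shows that the natural gradient of $\mathbb E_qf_i$ has Fisher norm at most $CL(1+\mathbb E_qf_i)$. The estimator is unbiased, and independence of the indices gives
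$$\mathbb E_t\|\zeta_t\|_{q_t}^2\le\frac nm\sum_{i=1}^nCL^2(1+\mathbb E_{q_t}f_i)^2\le\frac{CL^2n(n+D^2)}m.\qquad∎$$
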